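\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mubar}{\bar\mu}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\tp}{^{\mathsf T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title[Optimal lower bounds for finite sample smeariness]{Optimal Lower Bounds for Finite Sample Smeariness under Sectional and Ricci Curvature Bounds}
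\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a sphere, sample Fr\'echet means fluctuate more than tangent-space averages. Pal proved that the asymptotic variance modulation exceeds $1$ for densities that avoid the antipode, assuming a positive definite Hessian, a central limit theorem and a moment bound. We determine by how much it must exceed $1$.

For every distribution on a manifold of sectional curvature at least $1$, we bound the asymptotic modulation below by an explicit function of the tangent covariance. For every covariance of trace at most $2$, this bound is attained on the sphere. We then prove a bound that holds at every sample size $n$, uniformly over distributions, manifolds and dimensions. Its leading term is $\tan^2(\sqrt W)/W$, where $W$ is the variance outside the first principal direction. This function of $W$ and the order $n^{-1/2}$ of the remainder are both optimal.

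Finally, we show that over-rejection by the uncorrected Wald test is governed by Ricci curvature. A lower Ricci bound is equivalent to a sharp lower bound on the asymptotic level of the test. None of our lower bounds requires a density, symmetry, a cut-locus condition or a central limit theorem.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Fr\'echet means and variance modulation}

Let $M$ be a complete connected Riemannian manifold of dimension $m\ge2$. Let $X$ be a random point of $M$ with law $\mu$, which has a finite second moment and is not a point mass. For independent copies $X_1,X_2,\dots$ of $X$, put
\[
F(x):=\E[d^2(x,X)],\qquad F_n(x):=\frac1n\sum_{i=1}^n d^2(x,X_i).
\]
We fix a \emph{Fr\'echet mean} $\mubar$, that is, a global minimizer of $F$, and a measurable global minimizer $\hat\mu_n$ of $F_n$. Neither is required to be unique. We write
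\[
\Sigma:=\operatorname{Cov}(\log_{\mubar}X),\qquad V:=F(\mubar)=\tr\Sigma .
\]
The following terminology comes from \citet{HEH20} and \citet{EHH21}, in the form used by \citet{Pal}.

\begin{definition}[\textbf{Modulation and Type I finite sample smeariness}]
The \emph{variance modulation} at sample size $n$ is
\[
m_n:=\frac{n\,\E[d^2(\mubar,\hat\mu_n)]}{V}.
\]
Its limit, when there is one, is denoted by $m_\infty$. The mean is \emph{Type I finite sample smeary} (FSS) if $(m_n)$ is bounded and $\liminf_n m_n>1$.
\end{definition}

In Euclidean space $m_n=1$ for all $n$. When the central limit theorem (CLT) of \citet{BP05} holds and second moments converge, $m_\infty=\tr(4H^{-1}\Sigma H^{-1})/V$, where $H$ is the Hessian of $F$ at $\mubar$.

\subsection{Earlier work on the size of the modulation}

\citet{Pennec} expanded the covariance of $\hat\mu_n$ for highly concentrated laws and computed the asymptotic modulation of rotationally symmetric laws in constant curvature. For the uniform law on a geodesic sphere of radius $\sqrt V$ in $\Sph^m$, his formula tends to $\tan^2(\sqrt V)/V$ as $m\to\infty$. He calls this the archetypal modulation. \citet[Theorem 6]{EHH21} proved Type I FSS for non-smeary rotationally symmetric laws on $\Sph^m$ and conjectured that the symmetry is not needed. \citet{TEH21} produced large modulation by perturbing smeary laws.

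Our starting point is \citet[Theorem 5.4]{Pal}. It gives $m_\infty>1$ for densities on $\Sph^m$ that vanish near the antipode of a unique mean, provided that $H\succ0$, that the CLT holds, and that $\sqrt n\,d(\mubar,\hat\mu_n)$ has bounded moments of some order above two. Theorem 6.3 of the same paper shows that $m_\infty$ increases with the dimension along certain rotationally symmetric families, and finds its limit.

The CLT is available under weaker cut-locus conditions; see \citet{HLW24} and \citet[Proposition 3.3]{PalMB}. Non-asymptotic results such as those of \citet{LPRS} and \citet{BS25} bound the error of $\hat\mu_n$ from above, while the lower bound of \citet{HEH24} concerns laws close to one with several means. We ask instead for the least modulation that a given curvature bound and a given covariance allow.

\subsection{Main results and contribution}

Let $\sigma_1\ge\dots\ge\sigma_\ell>0$ be the nonzero eigenvalues of $\Sigma$. The \emph{residual variance} and the \emph{effective rank} are
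\[
W:=V-\sigma_1,\qquad r:=V/\sigma_1 .
\]
Our bounds are expressed through the functions
\begin{equation}\label{eq:phi}
\varphi(s):=1-\sqrt s\cot\sqrt s=\sum_{j\ge1}\frac{2s}{j^2\pi^2-s},
\qquad
\beta_r(s):=1-\Bigl(1-\frac1r\Bigr)\varphi(s),\qquad s<\pi^2 .
\end{equation}

The first result, Theorem~\ref{thm:main}, replaces the constant $1$ in Pal's theorem by the \emph{optimal constant}. If the sectional curvature is at least $1$, then every law satisfies
\[
\liminf_{n\to\infty}m_n\ \ge\ m_*(\Sigma):=\inf_{p}\ \frac1V\sum_{i=1}^\ell
\frac{\sigma_i}{\bigl(1-\sum_{j\ne i}p_j\varphi(\sigma_j/p_j)\bigr)^2}
\ \ge\ \frac1{\beta_r(V)^2}\ \ge\ \frac1{(1-W/3)^2}.
\]
The infimum runs over the probability vectors specified in Definition~\ref{def:mstar}. The value $m_*(\Sigma)$ is attained on $\Sph^m$ for every $\Sigma$ with $V\le2$, and for $V<\pi^2/4$ when the nonzero eigenvalues are equal. For other covariances the bound holds, but we do not claim that it is attained. The bound $\beta_r(V)^{-2}$ needs only an intermediate Ricci condition, which for isotropic $\Sigma$ is the ordinary Ricci condition.

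The second result, Theorem~\ref{thm:finite}, is a \emph{curse of dimensionality at finite sample sizes}. If the sectional curvature is at least $1$, then for every law and every $n$,
\[
m_n\ \ge\ \Bigl(\sqrt W\cot\sqrt W+C\sqrt{V/n+1/n^2}\Bigr)^{-2},
\]
where $C$ is an absolute constant. So Pennec's archetypal value, evaluated at $W$, is a universal lower bound up to a remainder that does not depend on the dimension.

The third result, Theorem~\ref{thm:ricci}, concerns the \emph{naive Wald statistic} $T_n$, which ignores the Hessian. The condition $\Ric\ge(m-1)K$ holds if and only if
\[
\liminf_{n\to\infty}\Prob(T_n>c)\ \ge\ \Prob\bigl(\chi^2_m>\beta_m(KV)^2c\bigr)
\]
for every law with invertible $\Sigma$. Equality occurs in the space forms. In particular, $\Ric\ge0$ holds exactly when the naive test is never asymptotically conservative.

\subsection{Organization of the paper}

Section~\ref{sec:setup} collects the geometric tools. Section~\ref{sec:limit} studies subsequential limits of the rescaled sample mean, which take the place of a CLT. Sections~\ref{sec:main}, \ref{sec:finite} and~\ref{sec:ricci} prove the three results in the order above.

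\section{Setup and Hessian comparison}\label{sec:setup}

We begin with the properties of the squared distance that hold at every Fr\'echet mean. We then treat a regular class of laws, which is needed only for the extremal examples.

\subsection{The squared distance at a Fr\'echet mean}

Identify $T_{\mubar}M$ with $\R^m$. We use three facts from \citet[Theorem 1.4, Equation (1) and Lemma 3.1]{LH25}, valid for every law with a finite second moment:
\begin{itemize}
\item $\Prob(X\in\Cut(\mubar))=0$;
\item $\E[\log_{\mubar}X]=0$;
\item there are a ball around $\mubar$ and a constant $C$ such that, for all $x\in M$, the function $d^2(\cdot,x)$ is semiconcave along geodesics in that ball, with constant $C(1+d(\mubar,x))$.
\end{itemize}
Write $L:=\log_{\mubar}X=R\Theta$ with $R=|L|$ and $|\Theta|=1$. Let $e_1,\dots,e_\ell$ be orthonormal eigenvectors of $\Sigma$ for $\sigma_1,\dots,\sigma_\ell$, and set $\Theta:=e_1$ when $R=0$. Then $\Theta$ lies almost surely in the span of the $e_j$. Let $U_n$ be a measurably chosen shortest vector with $\exp_{\mubar}U_n=\hat\mu_n$.

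Put $g(u,x):=\frac12d^2(\exp_{\mubar}u,x)$. Semiconcavity passes to smooth charts, at a cost proportional to the Lipschitz constant. Hence, on a fixed ball around $0$ and with a larger $C$,
\begin{equation}\label{eq:semi}
g(\cdot,X)\text{ is }C(1+R)\text{-Lipschitz},\qquad
u\mapsto g(u,X)-C(1+R)|u|^2\text{ is concave}.
\end{equation}
Almost surely $g(\cdot,X)$ is smooth near $0$, with gradient $-L$ at $0$. We denote its Hessian at $0$ by $B$. This random matrix satisfies $B\Theta=\Theta$, and $B=I$ when $R=0$.

\subsection{The comparison function}

The series in \eqref{eq:phi} shows that $\varphi$ is increasing and convex on $(-\infty,\pi^2)$. Put $\omega(s):=\varphi(s)/s=\frac13+\frac s{45}+\cdots$. All Taylor coefficients of $\omega$ are positive. Thus $\omega$ and $\omega'$ increase on $[0,\pi^2)$, and on that interval
\begin{equation}\label{eq:omega}
\omega\ge\tfrac13,\qquad \omega'\ge\tfrac1{45},\qquad \varphi''\ge\tfrac2{45}.
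\end{equation}
We also note that $\varphi(\pi^2/4)=1$ and $\varphi'(\pi^2/4)=\frac12$.

For $1\le k\le m-1$, write $\Ric_k\ge kK$ if $\sum_{j=1}^k\sec(u,w_j)\ge kK$ for all orthonormal $u,w_1,\dots,w_k$. For $k=1$ this means $\sec\ge K$. For $k=m-1$ it means $\Ric\ge(m-1)K$, which by averaging is the weakest of these conditions. The next lemma is classical.

\begin{lemma}[\textbf{Comparison of partial traces}]\label{lem:comp}
If $\Ric_k\ge kK$, then almost surely $KR^2<\pi^2$, and
\[
\sum_{j=1}^k w_j\tp Bw_j\le k\bigl(1-\varphi(KR^2)\bigr)
\quad\text{for all orthonormal } w_1,\dots,w_k\perp\Theta .
\]
In constant curvature $K$ one has $B=I-\varphi(KR^2)(I-\Theta\Theta\tp)$.
\end{lemma}

\begin{proof}
Let $R>0$. The geodesic from $\mubar$ to $X$ minimizes slightly beyond $X$, so $KR^2<\pi^2$ by Myers' theorem. Let $f$ solve $f''+Kf=0$ with $f(0)=1$ and $f(R)=0$. The number $w_j\tp Bw_j/R$ is the index form of the Jacobi field with end values $w_j$ and $0$. By the index lemma \citep[Chapter 1]{CE}, it is at most the index form of $f$ times the parallel extension of $w_j$. Summing over $j$ gives the bound
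\[
kR\int_0^R(f'^2-Kf^2)\,dt=-kRf'(0)=k\bigl(1-\varphi(KR^2)\bigr).
\]
In constant curvature the test fields are Jacobi fields, so equality holds.
\end{proof}

\subsection{Regular laws}

Call $\mu$ \emph{regular} if $\mubar$ is its only Fr\'echet mean, its support is compact and disjoint from $\Cut(\mubar)$, and $\bar B:=\E B$ is positive definite. In this case $H=2\bar B$.

\begin{lemma}[\textbf{Limit theory for regular laws}]\label{lem:regular}
If $\mu$ is regular, then $\sqrt n\,U_n$ converges in law to $\mathcal N(0,\bar B^{-1}\Sigma\bar B^{-1})$ and has bounded moments of every order. In particular $m_\infty=\tr(\Sigma\bar B^{-2})/V$.
\end{lemma}

\begin{proof}
Choose $c>0$ and a ball $\mathcal U$ around $0$ on which the functions $g(\cdot,x)$, $x\in\operatorname{supp}\mu$, are uniformly $C^3$ and $D^2\E g(\cdot,X)\succeq2cI$. All sample means lie in a fixed compact set. Apply Hoeffding's inequality on finite nets to $F_n$ and to its Hessian. Outside an event of exponentially small probability, $U_n\in\mathcal U$ and the Hessian of $\frac12F_n\circ\exp_{\mubar}$ is at least $cI$ on $\mathcal U$.

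The first-order condition then reads $B_nU_n=n^{-1}\sum_iL_i$, where $L_i=\log_{\mubar}X_i$ and $B_n\succeq cI$ is the average of that Hessian over the segment $[0,U_n]$. The $L_i$ are bounded and centered, which gives the moment bounds. Moreover $B_n\to\bar B$ in probability, which gives the limit law.
\end{proof}

\begin{lemma}[\textbf{A criterion for regularity on spheres}]\label{lem:sym}
Let $N\in\Sph^m$ and $X=\exp_NL$, where $L$ and $-L$ have the same law and $R=|L|\le R_0<\pi$. If $\E\varphi(R^2)<1$, then the law of $X$ is regular with mean $N$.
\end{lemma}

\begin{proof}
The function $\arccos^2$ is convex on $[-1,1]$, since its derivative at $\cos R$ is $-2R/\sin R$. Let $x\in\Sph^m$ and $x_0:=\langle x,N\rangle$. The two numbers $\langle x,\exp_N(\pm L)\rangle$ have average $x_0\cos R$. Using the tangent line of $\arccos^2$ at $\cos R$, we obtain
\[
F(x)\ge\E\bigl[R^2+2(1-x_0)R\cot R\bigr]=F(N)+2(1-x_0)\bigl(1-\E\varphi(R^2)\bigr).
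\]
So $N$ is the unique mean. By Lemma~\ref{lem:comp}, $\bar B\succeq(1-\E\varphi(R^2))I\succ0$.
\end{proof}

\section{Limit points of the rescaled sample mean}\label{sec:limit}

For a general law, $F$ need not be twice differentiable at $\mubar$, and $\sqrt n\,U_n$ need not be tight. We show that $\E B$ nevertheless forces $\sqrt n\,U_n$ to spread out. No curvature assumption is made in this section. The rescaling is the usual one of $M$-estimation \citep[Section 5.3]{vdV}; for nonstandard limit laws of Fr\'echet means see also \citet{Nak26}. Put
\[
Z_n:=n^{-1/2}\sum_{i=1}^nL_i,\qquad Y_n:=\sqrt n\,U_n ,
\]
and regard $Y_n$ as a point of the one-point compactification $\R^m\cup\{\infty\}$.

\begin{lemma}[\textbf{Subsequential limits}]\label{lem:limit}
The matrix $B$ is integrable and $\bar B:=\E B\succeq0$. Every subsequence has a further subsequence along which $(Z_n,Y_n)$ converges in law to a pair $(Z,Y)$ with $Z\sim\mathcal N(0,\Sigma)$, and for which there is a continuous function $Q\ge0$ on $\R^m$, with $Q(0)=0$, having the following properties.
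\begin{enumerate}
\item[(a)] Almost surely on $\{Y\ne\infty\}$, the point $Y$ minimizes $Q-\langle Z,\cdot\rangle$.
\item[(b)] Let $Q^*(z):=\sup_u\{\langle z,u\rangle-Q(u)\}$. If $y$ minimizes $Q-\langle z,\cdot\rangle$, then for all $z',w\in\R^m$,
\begin{equation}\label{eq:dual}
Q^*(z')\ge Q^*(z)+\langle z'-z,y+w\rangle-\tfrac12w\tp\bar Bw .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Define
\[
\widehat Q_n(u):=\sum_{i=1}^n\bigl(g(u/\sqrt n,X_i)-g(0,X_i)\bigr)+\langle Z_n,u\rangle,
\qquad Q_n:=\E\widehat Q_n .
\]
By minimality of $\mubar$ and \eqref{eq:semi}, there is $C'$ such that, on each fixed ball and for large $n$, we have $0\le Q_n(u)\le C'|u|^2$ and $Q_n(u)-C'|u|^2$ is concave. We may therefore pass to a subsequence along which $Q_n\to Q$ locally uniformly and $(Z_n,Y_n)$ converges in law.

For fixed $u$, dominated convergence and \eqref{eq:semi} give
\[
\operatorname{Var}\widehat Q_n(u)\le
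\E\Bigl[\Bigl(\sqrt n\bigl(g(u/\sqrt n,X)-g(0,X)\bigr)+\langle L,u\rangle\Bigr)^2\Bigr]\longrightarrow0 .
\]
Put $C_n:=Cn^{-1}\sum_i(1+|L_i|)$, which converges almost surely to a constant. The functions $C_n|u|^2-\widehat Q_n(u)$ are convex on each fixed ball for large $n$. For convex random functions, pointwise convergence in probability is uniform on compact subsets \citep[Convexity Lemma]{Pollard}. Hence $\widehat Q_n\to Q$ locally uniformly in probability.

Now $Y_n$ minimizes $\widehat Q_n-\langle Z_n,\cdot\rangle$. So for fixed $u\in\R^m$ and $j\in\mathbb N$, the probability that $(Z_n,Y_n)$ lies in the open set
\[
\{(z,y):\ |y|<j,\ \ Q(y)-\langle z,y\rangle>Q(u)-\langle z,u\rangle+1/j\}
\]
tends to zero. By the portmanteau theorem this set is null for $(Z,Y)$. Taking all $j$ and a countable dense set of $u$ proves (a).

Next, with $\varepsilon=n^{-1/2}$, the second difference
\[
\varepsilon^{-2}\bigl[g(\varepsilon(u+w),X)+g(\varepsilon(u-w),X)-2g(\varepsilon u,X)\bigr]
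\]
tends almost surely to $w\tp Bw$. For large $n$ it is at most $2C(1+R)|w|^2$. Fatou's lemma gives
\begin{equation}\label{eq:second}
Q(u+w)+Q(u-w)-2Q(u)\le\E[w\tp Bw].
\end{equation}
At $u=0$ the left side is nonnegative. Since $w\tp Bw$ has an integrable upper bound, it is integrable with nonnegative mean. By polarization, $B$ is integrable and $\bar B\succeq0$.

Finally let $y$ minimize $Q-\langle z,\cdot\rangle$. By \eqref{eq:second}, the function
\[
w\longmapsto Q(y+w)-Q(y)-\langle z,w\rangle-\tfrac12w\tp\bar Bw
\]
is concave. It vanishes at $0$ and is at least $-\frac12w\tp\bar Bw$, so its only supergradient at $0$ is zero. It is therefore nonpositive. Insert this in $Q^*(z')\ge\langle z',y+w\rangle-Q(y+w)$ and use $Q^*(z)=\langle z,y\rangle-Q(y)$ to get \eqref{eq:dual}.
\end{proof}

\begin{proposition}[\textbf{Spread of the sample mean}]\label{prop:spread}
For every law, with the convention $1/0=\infty$,
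\begin{equation}\label{eq:diag}
\liminf_{n\to\infty}m_n\ge\frac1V\sum_{i=1}^\ell\frac{\sigma_i}{(e_i\tp\bar Be_i)^2}.
\end{equation}
If $\Sigma$ is invertible, then for every $c>0$,
\begin{equation}\label{eq:det}
\limsup_{n\to\infty}\Prob\bigl(Y_n\tp\Sigma^{-1}Y_n\le c\bigr)\le
\Prob\bigl(\chi_m^2\le(\det\bar B)^{2/m}c\bigr).
\end{equation}
\end{proposition}

\begin{proof}
In each case we apply Lemma~\ref{lem:limit} to a subsequence realizing the left side.

For \eqref{eq:diag} we may assume that the left side is finite. Then $\E|Y|^2\le V\liminf_n m_n<\infty$. Thus $Y$ is almost surely finite, and $0\le Q^*(Z)\le|Z||Y|$ is integrable. Fix $i$ and $\lambda>e_i\tp\bar Be_i$, and write $\zeta=\langle Z,e_i\rangle$ and $\eta=\langle Y,e_i\rangle$. The reflected vector $Z':=Z-2\zeta e_i$ has the same law as $Z$. Inequality \eqref{eq:dual} with $w=-2\zeta e_i/\lambda$ gives
\[
Q^*(Z')\ge Q^*(Z)-2\zeta\eta+2\zeta^2/\lambda .
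\]
Taking expectations, $\E[\zeta\eta]\ge\sigma_i/\lambda$. By Cauchy--Schwarz, $\E\eta^2\ge\sigma_i/\lambda^2$. Let $\lambda\downarrow e_i\tp\bar Be_i$ and sum over $i$.

For \eqref{eq:det} let $E:=\{y:y\tp\Sigma^{-1}y\le c\}$. Let $E'$ be the closed set of those $z$ for which $Q-\langle z,\cdot\rangle$ has a minimizer in $E$. The left side of \eqref{eq:det} is at most $\Prob(Y\in E)\le\Prob(Z\in E')$.

Let $y,y'$ be minimizers for $z,z'$, and put $B_\delta:=\bar B+\delta I$ with $\delta>0$. Take $w=B_\delta^{-1}(z'-z)$ in \eqref{eq:dual}, and add the inequality obtained by exchanging the two pairs. This gives $\langle z'-z,y'-y\rangle\ge|B_\delta^{-1/2}(z'-z)|^2$, and hence
\[
|B_\delta^{-1/2}(z'-z)|\le|B_\delta^{1/2}(y'-y)| .
\]
So $B_\delta^{-1/2}E'$ is a $1$-Lipschitz image of a subset of $B_\delta^{1/2}E$. Letting $\delta\downarrow0$ yields $\vol E'\le\det\bar B\cdot\vol E$. The density of $Z$ is a decreasing function of $z\tp\Sigma^{-1}z$. Among sets of at most this volume, the ellipsoid $(\det\bar B)^{1/m}E$ therefore has the largest probability, which proves \eqref{eq:det}.
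\end{proof}

\section{The optimal lower bound for finite sample smeariness}\label{sec:main}

The laws of least modulation on the sphere turn out to be carried by one symmetric pair of points on each principal axis. We first optimize over the weights of these pairs, and then show that no law does better.

\begin{definition}[\textbf{Minimal modulation}]\label{def:mstar}
Let $p=(p_1,\dots,p_\ell)$ be a probability vector with $p_j>\sigma_j/\pi^2$ for all $j$. Put
\[
s_j:=\frac{\sigma_j}{p_j},\qquad A_j:=p_j\varphi(s_j)=\sigma_j\omega(s_j),\qquad
\lambda_i(p):=1-\sum_{j\ne i}A_j .
\]
Call $p$ \emph{admissible} if all $\lambda_i(p)$ are positive. With $\inf\emptyset=\infty$, define
\[
\boxed{\,m_*(\Sigma):=\inf_{p\text{ admissible}}\ \frac1V\sum_{i=1}^\ell\frac{\sigma_i}{\lambda_i(p)^2}.\,}
\]
\end{definition}

Since $\sum_jp_js_j=V$ and $\varphi$ is convex, every such $p$, admissible or not, satisfies
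\begin{equation}\label{eq:avg}
\sum_i\frac{\sigma_i}V\lambda_i(p)=1-\sum_j\Bigl(1-\frac{\sigma_j}V\Bigr)p_j\varphi(s_j)
\le\beta_r(V)=1-W\omega(V).
\end{equation}
The next lemma will ensure that the center of the extremal law is its \emph{global} Fr\'echet mean.

\begin{lemma}[\textbf{The optimal weights}]\label{lem:weights}
Suppose that $V\le2$, or that $\sigma_1=\dots=\sigma_\ell$ and $V<\pi^2/4$. Then the infimum defining $m_*(\Sigma)$ is attained at some $p$ with $A:=\sum_jA_j<1$.
\end{lemma}

\begin{proof}
If the eigenvalues are equal, the uniform vector has $\lambda_i(p)=\beta_r(V)$ and $A=\varphi(V)<1$. It is optimal by \eqref{eq:avg} and the convexity of $x\mapsto x^{-2}$.

Now let $\ell\ge2$ and $V\le2$. The admissible set is relatively open in the simplex and contains $(\sigma_j/V)_j$. On it every $A_j$ is less than $1$, which keeps $p_j$ away from $\sigma_j/\pi^2$. The objective blows up when some $\lambda_i$ tends to $0$. So a minimizer exists. At a minimizer put
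\[
t_i:=\sigma_i/\lambda_i^3,\qquad t:=\sum_it_i,\qquad c_j:=t-t_j .
\]
Since $dA_j/dp_j=-s_j^2\omega'(s_j)$, the Lagrange condition says that $c_js_j^2\omega'(s_j)$ does not depend on $j$. Some $s_i$ is at most $V$, and $\omega'$ is increasing. It follows that
\begin{equation}\label{eq:radii}
s_j\le V\sqrt{t/c_j}\qquad\text{for all }j.
\end{equation}
We use the following values of $\omega$:
\[
\omega(2\sqrt2)=0.4198\ldots<\kappa:=0.42,\qquad \omega(4)<0.48,\qquad \omega(5)<0.56 .
\]
Let $a$ be an index maximizing $t_a$, and put $W':=V-\sigma_a$. For $j\ne a$ we have $c_j\ge t/2$. Hence $s_j\le2\sqrt2$ and $A_j\le\kappa\sigma_j$.

Assume that $A\ge1$. For $j\neq a$ we then have $\lambda_j=1-A+A_j\le\kappa\sigma_j$, so $c_a\ge t_j\ge\kappa^{-3}W'^{-2}$. On the other hand,
\[
\lambda_a\ge1-\kappa W'\ge0.08+0.08+\kappa\sigma_a .
\]
The arithmetic--geometric mean inequality gives $\lambda_a^3\ge0.1728\,\kappa\sigma_a$. Therefore
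\[
t_a/c_a\le\kappa^2W'^2/0.1728\le1.03\,W'^2,
\]
and \eqref{eq:radii} gives $s_a\le2\sqrt{1+1.03\,W'^2}$.

If $W'\le3/2$, then all $s_j$ are less than $4$, so $A\le V\omega(4)<1$. If $W'>3/2$, then $\sigma_a<1/2$ and $s_a<5$, so $A\le0.42\,V+0.14\,\sigma_a<1$. Both cases contradict $A\ge1$.
\end{proof}

\begin{theorem}[\textbf{Optimal lower bound for the asymptotic modulation}]\label{thm:main}
\leavevmode
\begin{enumerate}
\item If $\sec\ge1$, then every law satisfies $\beta_r(V)\ge0$, $W\le\pi^2/4$, and
\[
\liminf_{n\to\infty}m_n\ \ge\ m_*(\Sigma)\ \ge\ \beta_r(V)^{-2}\ \ge\ (1-W/3)^{-2}.
\]
\item If $\Ric_k\ge k$, then every law with $r\ge k+1$ satisfies $\beta_r(V)\ge0$ and $\liminf_n m_n\ge\beta_r(V)^{-2}$. In particular this holds when $\Ric\ge m-1$ and $\Sigma$ is a multiple of the identity.
\item Let $\Sigma\ne0$ be a positive semidefinite $m\times m$ matrix. Suppose that $\tr\Sigma\le2$, or that $\tr\Sigma<\pi^2/4$ and the nonzero eigenvalues of $\Sigma$ are equal. Then some regular law on $\Sph^m$ has covariance $\Sigma$ and $m_\infty=m_*(\Sigma)$. If $\Sigma$ is invertible, $m_*(\Sigma)$ is also the infimum of $m_\infty$ over regular laws on $\Sph^m$ with covariance $\Sigma$ and a smooth density.
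\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Proof of (1).} Put $\Theta_j:=\langle\Theta,e_j\rangle$ and $p_j:=\E\Theta_j^2$. Then $p$ is a probability vector and $\sigma_j=\E[R^2\Theta_j^2]<\pi^2p_j$. Apply Lemma~\ref{lem:comp}, and then Jensen's inequality for each of the probability measures $\Theta_j^2\,d\Prob/p_j$. This gives
\[
0\le e_i\tp\bar Be_i\le1-\sum_{j\ne i}\E\bigl[\varphi(R^2)\Theta_j^2\bigr]\le\lambda_i(p).
\]
If some $\lambda_i(p)$ vanishes, then $m_n\to\infty$ by \eqref{eq:diag}. Otherwise $p$ is admissible, and \eqref{eq:diag} gives $\liminf_n m_n\ge m_*(\Sigma)$.

Inequality \eqref{eq:avg} for this $p$ shows that $\beta_r(V)\ge0$. Hence $\varphi(W)\le W\omega(V)\le1$, that is, $W\le\pi^2/4$. Applying \eqref{eq:avg} and the convexity of $x^{-2}$ to every admissible vector gives $m_*(\Sigma)\ge\beta_r(V)^{-2}$. The last inequality follows from $\omega\ge\frac13$.

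\textbf{Proof of (2).} Let $P$ be the compression of $\Sigma$ to $\Theta^\perp$. Then
\[
\tr P=V-\Theta\tp\Sigma\Theta\ge W\ge k\sigma_1\ge k\|P\| .
\]
In an eigenbasis of $B|_{\Theta^\perp}$, the diagonal entries of $P$ therefore lie in $[0,\tr P/k]$ and sum to $\tr P$. So $\tr(PB|_{\Theta^\perp})$ is at most $\tr P/k$ times the sum of the $k$ largest eigenvalues of $B|_{\Theta^\perp}$. By Lemma~\ref{lem:comp} and $B\Theta=\Theta$,
\[
\tr(\Sigma B)\le\Theta\tp\Sigma\Theta+\bigl(1-\varphi(R^2)\bigr)\tr P\le V-W\varphi(R^2).
\]
Taking expectations gives $0\le\sum_i(\sigma_i/V)\,e_i\tp\bar Be_i\le\beta_r(V)$. We conclude by \eqref{eq:diag} and the convexity of $x^{-2}$.

\textbf{Proof of (3).} Take $p$ from Lemma~\ref{lem:weights}. Let $L$ equal each of $\pm\sqrt{s_j}\,e_j$ with probability $p_j/2$, and put $X=\exp_NL$. Then $L$ has covariance $\Sigma$ and $\E\varphi(R^2)=A<1$. By Lemma~\ref{lem:sym} the law is regular with mean $N$. Moreover
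\[
\bar B=(1-A)I+\sum_jA_je_je_j\tp,\qquad\text{so}\qquad \bar Be_i=\lambda_i(p)e_i .
\]
Lemma~\ref{lem:regular} gives $m_\infty=m_*(\Sigma)$.

If $\Sigma$ is invertible, replace $L$ by $G_\delta(L+\delta\xi)$. Here $\xi$ is independent of $L$ with a smooth, even, compactly supported density, and the matrices $G_\delta\to I$ restore the covariance $\Sigma$. For small $\delta$, Lemma~\ref{lem:sym} still applies. As $\delta\to0$, the matrix $\bar B$ tends to its value above, and so $m_\infty\to m_*(\Sigma)$.
\end{proof}

\begin{remark}[\textbf{Relation with earlier Type I results}]
A law with a density has $W>0$, so part (1) contains the inequality $m_\infty>1$ of \citet[Theorem 5.4]{Pal}. By Lemma~\ref{lem:regular}, the smooth densities in part (3) satisfy all hypotheses of that theorem. Thus $m_*(\Sigma)$ cannot be improved even within the class considered there.

For equal eigenvalues and $V<\pi^2/4$, we have $m_*(\Sigma)=\beta_\ell(V)^{-2}$. This is the value that \citet{Pennec} computed for the uniform law on a geodesic sphere in $\Sph^\ell$. That example therefore minimizes the asymptotic modulation among all laws with the same covariance.
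\end{remark}

\section{Curse of dimensionality at finite sample sizes}\label{sec:finite}

Theorem~\ref{thm:main} does not say how large $n$ must be, and in principle the answer could depend on the dimension or on the law. We now prove a bound with no such dependence. It rests on an inequality that holds for each individual sample.

The proof follows $F_n$ along two geodesics. The difficulty is that the variance transverse to a geodesic can decrease along it, and abruptly so at cut points. We show that any such decrease is compensated by additional concavity of $F_n$.

\begin{proposition}[\textbf{Deterministic displacement inequality}]\label{prop:path}
Assume $\sec\ge1$. Let $o\in M$ and $x_1,\dots,x_n\notin\Cut(o)$, and put
\[
v_i:=\log_ox_i,\qquad \bar v:=\frac1n\sum_iv_i,\qquad b:=|\bar v|,\qquad S:=\frac1n\sum_iv_iv_i\tp .
\]
Let $0\le w\le\min\{\tr S-\|S\|,\ \pi^2/4\}$, where $\|S\|$ is the operator norm, and let $a:=1-\varphi(w)$. Then every minimizer $\hat o$ of $F_n=n^{-1}\sum_id^2(\cdot,x_i)$ satisfies
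\[
b\le(a+750\,b)\,d(o,\hat o).
\]
\end{proposition}

\begin{proof}
Put $\rho:=d(o,\hat o)$, $D:=F_n(o)-F_n(\hat o)$ and $c:=300$. Note that $0\le a\le1$ and $0<\varphi'(w)\le\frac12$.

\textbf{Step 1: a single data point.} Let $\gamma$ be any unit speed geodesic starting at $o$, and put $f_i(t):=\frac12d^2(\gamma(t),x_i)$. This function is semiconcave. Its right derivative $y_i$ therefore has locally bounded variation, and the singular part of the measure $dy_i$ is nonpositive. Put $q_i:=2f_i-y_i^2$. Then $|y_i|\le\pi$ and $0\le q_i\le\pi^2$.

By Toponogov's hinge comparison at $\gamma(t)$ \citep[Theorem 2.2]{CE}, the corresponding function on the unit sphere touches $f_i$ from above at $t$. If $d(\gamma(t),x_i)=\pi$, that function has a concave corner, so $f_i$ is not differentiable at $t$. At almost every $t$ the distance is thus less than $\pi$, and the spherical formula in Lemma~\ref{lem:comp} gives $y_i'\le1-q_i\,\omega(q_i+y_i^2)$. By \eqref{eq:omega},
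\[
q\,\omega(q+y^2)\ge\varphi(q)+\frac{qy^2}{45}
\ge\varphi(w)+\varphi'(w)(q-w)+\frac{(q-w)^2+qy^2}{45}.
\]
Hence, as measures,
\begin{equation}\label{eq:nu}
\nu_i:=\bigl(a-\varphi'(w)(q_i-w)\bigr)dt-dy_i\ \ge\ \frac{(q_i-w)^2+q_iy_i^2}{45}\,dt\ \ge\ 0 .
\end{equation}

We claim that for $|y|\le\pi$ and $0\le q\le\pi^2$,
\begin{equation}\label{eq:elem}
|y|\,|q-w|\le49a+2\pi\bigl((q-w)^2+qy^2\bigr).
\end{equation}
If $w\le1$, then $49a\ge49\cot1>\pi^3$. If $w>1$ and $q\ge\frac12$, the left side is at most $\frac12y^2+\frac12(q-w)^2\le qy^2+(q-w)^2$. If $w>1$ and $q<\frac12$, then $|q-w|>\frac12$, and the left side is at most $2\pi(q-w)^2$. This proves the claim.

The product rule for functions of bounded variation reads $d(y_i^2)=(y_i(t-)+y_i(t))\,dy_i$. Together with \eqref{eq:nu} and \eqref{eq:elem}, it gives
\begin{equation}\label{eq:ysq}
d(y_i^2)\le\bigl(2\pi a+|y_i|\,|q_i-w|\bigr)dt+2\pi\nu_i
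\le(2\pi+49)a\,dt+92\pi\,\nu_i\le c\,(a\,dt+\nu_i).
\end{equation}

\textbf{Step 2: averaging over the sample.} Let $f,y,q,\nu$ be the averages of $f_i,y_i,q_i,\nu_i$ over $i$, and put $J(t):=\nu((0,t])$. Thus $f=\frac12F_n\circ\gamma$, and $y$ is its right derivative. With $e=\gamma'(0)$ we have $y_i(0)=-\langle e,v_i\rangle$, so $q(0)=\tr S-e\tp Se\ge w$. Also $2f(t)-2f(0)\ge-D$. By \eqref{eq:ysq},
\[
q(t)\ge w-D-c\bigl(at+J(t)\bigr).
\]
Put $\Lambda:=a+\frac12(D+ca\rho)$. Substituting the last inequality in the definition of $\nu$ yields
\begin{equation}\label{eq:ode}
dy+\nu\le\bigl(\Lambda+\tfrac c2J(t)\bigr)dt\qquad\text{on }(0,\rho].
\end{equation}

The proposition is immediate if $b=0$, if $c\rho>1$, or if $a\rho>b$. So assume that
\[
b>0,\qquad c\rho\le1,\qquad a\rho\le b .
\]
Since $b>0$, the point $o$ is not critical for $F_n$, and hence $\rho>0$. As $J$ is nondecreasing and $c\rho\le1$, integrating \eqref{eq:ode} gives
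\begin{equation}\label{eq:int}
y(t)-y(0)+\tfrac12J(t)\le\Lambda t,\qquad0\le t\le\rho .
\end{equation}
The number $\Lambda$ does not depend on $\gamma$.

\textbf{Step 3: two geodesics.} First take $e=\bar v/b$. Then $y(0)=-b$, so $y(t)\le-b+\Lambda t$ by \eqref{eq:int}. Since $F_n(\hat o)\le F_n(\gamma(\rho))$,
\begin{equation}\label{eq:lowD}
D\ge2b\rho-\Lambda\rho^2 .
\end{equation}
Next take $\gamma$ with $\gamma(\rho)=\hat o$. Then $y(\rho)\ge0$ and $y(0)\le b$, so \eqref{eq:int} gives $J(\rho)\le2(b+\Lambda\rho)$. By \eqref{eq:ode}, $dy\le\Lambda'dt$ on $(0,\rho]$, where
\[
\Lambda':=\Lambda+c(b+\Lambda\rho).
\]
Therefore $y(t)\ge-\Lambda'(\rho-t)$, and integration gives
\begin{equation}\label{eq:upD}
D\le\Lambda'\rho^2 .
\end{equation}
Combining \eqref{eq:lowD} and \eqref{eq:upD}, we get $2b\le(\Lambda+\Lambda')\rho$.

It remains to estimate $\Lambda$ and $\Lambda'$. From $c\rho\le1$ and $a\rho\le b$ we obtain $\Lambda'\le2\Lambda+cb\le2a+D+2cb$. Then \eqref{eq:upD} gives $D\le4b\rho+D\rho^2$, so $D\le b$. Consequently $\Lambda\le a+cb$, $\Lambda\rho\le2b$ and $\Lambda'\le a+4cb$. Thus $2b\le(2a+5cb)\rho$, as required.
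\end{proof}

\begin{theorem}[\textbf{Dimension-free lower bound at every sample size}]\label{thm:finite}
\leavevmode
\begin{enumerate}
\item If $\sec\ge1$, then for every law and every $n\ge1$,
\begin{equation}\label{eq:finite}
\boxed{\ m_n^{-1/2}\le\sqrt W\cot\sqrt W+C\sqrt{\frac Vn+\frac1{n^2}}\ }
\end{equation}
where one may take $C=2400$. The first term is read as $1$ when $W=0$.
\item For $0<W<\pi^2/4$, let $\underline m_n(W)$ be the infimum of $m_n$ over all manifolds with $\sec\ge1$, of any dimension, and all laws with residual variance $W$. Then
\[
\lim_{n\to\infty}\underline m_n(W)=\frac{\tan^2\sqrt W}{W}.
\]
The remainder in \eqref{eq:finite} cannot be replaced by a sequence $o(n^{-1/2})$ independent of the law. Both statements remain true if only spheres are allowed.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Proof of (1).} Recall that $W\le\pi^2/4$ by Theorem~\ref{thm:main}. Apply Proposition~\ref{prop:path} with $o=\mubar$, $x_i=X_i$ and $w=\min\{\widehat W,W\}$, where $\widehat W:=\tr S-\|S\|$. Put $a_0:=1-\varphi(W)$ and $\rho:=d(\mubar,\hat\mu_n)$. Since $\varphi'\le\frac12$ on $[0,\pi^2/4]$, we obtain
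\[
b\le\rho\,G,\qquad G:=a_0+\tfrac12|\widehat W-W|+750\,b .
\]
The $L_i$ are independent, centered and bounded by $\pi$, so
\[
\E b^2=\frac Vn,\qquad
\E b^4\le\frac{3V^2}{n^2}+\frac{\pi^2V}{n^3}\le\frac{\pi^2V}{n}\Bigl(\frac Vn+\frac1{n^2}\Bigr).
\]
Furthermore $|\widehat W-W|\le|\tr(S-\Sigma)|+\|S-\Sigma\|_{\mathrm F}$. Each of these two terms has second moment at most $\E R^4/n\le\pi^2V/n$. Hence $\|G-a_0\|_{L^2}\le(\pi+750)\sqrt{V/n}$.

Now $b^2\le(\rho^2)^{1/3}(b^2G)^{2/3}$, so H\"older's inequality gives $(\E b^2)^3\le\E\rho^2\,(\E[b^2G])^2$. Since $\E\rho^2=m_n\E b^2$, the Cauchy--Schwarz inequality yields
\[
m_n^{-1/2}\le\frac{\E[b^2G]}{\E b^2}
\le a_0+\frac nV(\E b^4)^{1/2}\|G-a_0\|_{L^2}
\le a_0+\pi(\pi+750)\sqrt{\frac Vn+\frac1{n^2}} .
\]

\textbf{Proof of (2).} As $V\le\pi^2$, part (1) gives $\liminf_n\underline m_n(W)\ge a_0^{-2}$. For the reverse inequality, take $m$ so large that $V:=Wm/(m-1)<\pi^2/4$. The law on $\Sph^m$ from Theorem~\ref{thm:main}(3) with $\Sigma=(V/m)I$ has residual variance $W$ and $m_\infty=\beta_m(V)^{-2}$. So $\limsup_n\underline m_n(W)\le\beta_m(V)^{-2}$, and the right side tends to $a_0^{-2}$ as $m\to\infty$.

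Finally, these laws satisfy $m_n\le\pi^2n/W$, because the sphere has diameter $\pi$. For fixed $n$, let $W\uparrow\pi^2/4$. Then $a_0\to0$, so any remainder independent of the law must be at least $1/(2\sqrt n)$.
\end{proof}

\begin{remark}[\textbf{Relation with the rotationally symmetric case}]
Consider any sequence of laws on manifolds with $\sec\ge1$ such that $r\to\infty$ and $V\to R_0^2>0$. Let $n\to\infty$ along the sequence, however slowly. Then $W\to R_0^2$, and \eqref{eq:finite} gives
\[
\liminf m_n\ge(R_0\cot R_0)^{-2}.
\]
The right side is the limit found in \citet[Theorem 6.3]{Pal} for rotationally symmetric families with a common radial weight, when $n\to\infty$ is taken before $m\to\infty$. As a lower bound, it thus needs neither symmetry nor any relation between $n$ and $m$. We have not tried to optimize $C$, and its value above is too large for numerical use at moderate $n$.
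\end{remark}

\section{Application to Geometric Statistics: Ricci curvature and the naive Wald test}\label{sec:ricci}

We turn to the test that treats the tangent data as Euclidean. Assume that $\Sigma$ is invertible, and let $\widehat\Sigma_n$ be the empirical covariance of $L_1,\dots,L_n$. For the true null hypothesis that the mean is $\mubar$, the naive statistic is
\[
T_n:=n\,U_n\tp\widehat\Sigma_n^{-1}U_n ,
\]
defined arbitrarily when $\widehat\Sigma_n$ is singular. The test of nominal level $\alpha$ rejects when $T_n>\chi^2_{m,1-\alpha}$.

By \eqref{eq:det}, its rejection probability is controlled by $\det\bar B$. We bound this determinant through the trace, as is done for volume distortion in optimal transport by \citet{CMS} and, for barycenters, by \citet{KP17}.

\begin{theorem}[\textbf{Ricci curvature characterizes over-rejection}]\label{thm:ricci}
Let $K\in\R$ and $c>0$.
\begin{enumerate}
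\item If $\Ric\ge(m-1)K$, then every law with invertible $\Sigma$ satisfies $KV<\pi^2$, $\beta_m(KV)\ge0$, and
\begin{equation}\label{eq:level}
\boxed{\ \liminf_{n\to\infty}\Prob(T_n>c)\ge\Prob\bigl(\chi^2_m>\beta_m(KV)^2\,c\bigr).\ }
\end{equation}
\item In the simply connected space of constant curvature $K$, equality holds for the uniform law on a geodesic sphere of radius $\sqrt V$, whenever $KV<\pi^2/4$.
\item If $\Ric\ge(m-1)K$ fails at some point, then \eqref{eq:level} fails for some regular laws with invertible covariance and arbitrarily small support.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Proof of (1).} Lemma~\ref{lem:comp} with $k=m-1$ gives $KV<\pi^2$ and $\tr B\le m-(m-1)\varphi(KR^2)$. We know that $\bar B\succeq0$ and that $\varphi$ is convex on all of $(-\infty,\pi^2)$. Hence
\[
0\le(\det\bar B)^{1/m}\le\frac{\tr\bar B}m\le\beta_m(KV).
\]
Let $c'>c$. Since $\widehat\Sigma_n\to\Sigma$ almost surely, the event $\{T_n\le c\}$ is contained in $\{Y_n\tp\Sigma^{-1}Y_n\le c'\}$ up to an event of vanishing probability. Apply \eqref{eq:det} and let $c'\downarrow c$.

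\textbf{Proof of (2).} The law is regular. For $K>0$ this follows from Lemma~\ref{lem:sym} after rescaling, and for $K\le0$ from the strong convexity of $F$. Lemma~\ref{lem:comp} gives $\bar B=\beta_m(KV)I$. By Lemma~\ref{lem:regular}, $T_n$ converges in law to $\beta_m(KV)^{-2}\chi_m^2$.

\textbf{Proof of (3).} Let $v\in T_oM$ be a unit vector with $\Ric(v,v)<(m-1)K$. Mix the uniform law on $\{\pm v\}$ with a small multiple of the uniform law on the unit sphere. This gives a symmetric random unit vector $\Theta$ such that
\[
\Sigma_0:=\E[\Theta\Theta\tp]\succ0,\qquad \E\Ric(\Theta,\Theta)<(m-1)K .
\]
Put $X=\exp_o(\varepsilon\Theta)$. Every Fr\'echet mean lies within $2\varepsilon$ of $o$. For small $\varepsilon$, the function $F$ is strongly convex on that ball and critical at $o$. So the law is regular with mean $o$, and $V=\varepsilon^2$.

The Taylor expansion of Jacobi fields gives
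\[
\bar B=I-\tfrac13\varepsilon^2\,\E\mathcal R_\Theta+O(\varepsilon^3),
\]
where $\mathcal R_\Theta$ is the Jacobi operator, whose trace is $\Ric(\Theta,\Theta)$. By Lemma~\ref{lem:regular}, $\Prob(T_n>c)\to\Psi(G_\varepsilon)$, where
\[
\Psi(G):=\Prob(|G\xi|^2>c),\quad \xi\sim\mathcal N(0,I),\qquad
G_\varepsilon:=\Sigma_0^{-1/2}\bar B^{-1}\Sigma_0^{1/2}.
\]
The right side of \eqref{eq:level} equals $\Psi(G'_\varepsilon)$ with $G'_\varepsilon:=\beta_m(K\varepsilon^2)^{-1}I$. Both matrices are $I+O(\varepsilon^2)$, and
\[
\tr(G_\varepsilon-G'_\varepsilon)=\tfrac13\varepsilon^2\bigl(\E\Ric(\Theta,\Theta)-(m-1)K\bigr)+O(\varepsilon^3).
\]
The function $\Psi$ is smooth near $I$ and invariant under orthogonal conjugation. Its differential at $I$ is therefore a multiple of the trace. Evaluating $\Psi$ on scalar matrices shows that the multiple is positive. Hence $\Psi(G_\varepsilon)<\Psi(G'_\varepsilon)$ for all small $\varepsilon$.
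\end{proof}

\begin{remark}[\textbf{Breakdown of the naive test in high dimension}]
Let $\Ric\ge m-1$, as on $\Sph^m$, and take $c=\chi^2_{m,1-\alpha}=m+z_{1-\alpha}\sqrt{2m}+O(1)$. Suppose that $m\to\infty$ and $V\sqrt m\to\tau\in[0,\infty]$. Then the right side of \eqref{eq:level} tends to
\[
1-\Phi\Bigl(z_{1-\alpha}-\frac{\sqrt2}{3}\,\tau\Bigr),
\]
where $\Phi$ is the standard normal distribution function and $\Phi(z_{1-\alpha})=1-\alpha$. So the asymptotic rejection probability under the null tends to $1$ as soon as $V\sqrt m\to\infty$, whatever the shape of the law. By part (2), the scale $m^{-1/2}$ cannot be lowered. The severe over-rejection that \citet[Section 8]{Pal} observed for a truncated von Mises--Fisher law on $\Sph^{36}$ is therefore shared, for large $n$, by every law with invertible covariance and the same variance.
\end{remark}

\begin{remark}[\textbf{Need for a rank condition on the modulation}]
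Theorem~\ref{thm:ricci} makes no assumption on the effective rank, whereas Theorem~\ref{thm:main}(2) needs one. In the construction above, take $\Theta$ uniform on the unit circle of a plane of sectional curvature $K_0$. Lemma~\ref{lem:regular} then gives $m_\infty=1+\frac13K_0\varepsilon^2+O(\varepsilon^3)$. Thus a single negatively curved plane produces laws with $m_\infty<1$, even when the Ricci curvature is positive.
\end{remark}

\end{document}
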